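# Investments in Flexible Capacity on a Lattice Grid with Perfect Foresight: The Role of the Storage–Transmission Product

Claude

*Autonomous unpublished manuscript*

---

Kök, Shang, and Yücel (2020) show that wind energy and flexible plants are complements for a utility firm that has neither storage nor a network. We ask how much storage and transmission it takes to end this relationship. We place their three energy sources at every location of a large square grid, add lossless storage and lines, and let the firm dispatch with perfect foresight. Demand and wind may be skewed, seasonal, and correlated over a finite range, and demand contains some Gaussian noise. We find a threshold in the *product* of the storage and line capacities, which we locate up to a constant factor once storage exceeds a fixed level. Below the threshold, the optimal flexible capacity per location is of the same order as with no lines. Above it, this capacity vanishes as the system grows, at the same rate as with unlimited storage and lines. No finite amount of storage alone, or of transmission alone, has this effect. In a Gaussian version with convex wind costs and endogenous infrastructure, a subsidy for flexible plants raises a positive wind investment whenever only one of the two technologies is available, however cheap it is. The effect disappears in large systems if lines are cheap and storage is sufficiently cheaper.

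---

## 1 Introduction

Whether a power system that relies on wind and solar energy must also keep flexible plants is a central question in energy policy. Some planning studies find that firm generation substantially lowers the cost of decarbonization even when batteries are cheap (Sepulveda et al. 2018). Others stress the savings from moving renewable energy between regions (Brown and Botterud 2021). The answer determines whether support for natural gas helps renewables.

Kök et al. (2020) give an analytical argument that it does. In their model, a utility firm invests in an inflexible, a renewable, and a flexible source. Under conditions that fit wind data, a subsidy for the flexible source raises renewable investment because the flexible source covers intermittency. However, their firm cannot store energy or move it between locations. We therefore pose three questions. Can finite storage and transmission capacities remove the flexible source from the optimal portfolio? How much of each is needed? What happens to the complementarity?

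It is not obvious that finite capacities can suffice. Any battery or line is occasionally exhausted, so shortages and curtailment persist. One might expect flexible capacity to decline smoothly with the infrastructure and never reach zero.

We study a square grid of locations, each with storage capacity $k_S$ and with lines of capacity $k_T$ to its neighbors. Flows are lossless and controllable, and dispatch has perfect foresight. Weather has finite range, and demand includes an independent Gaussian term. Costs are such that both conventional sources would be built without the infrastructure. Proposition 2, our main result, describes the optimal flexible capacity per location in a large system.

- If $(1+k_S)k_T$ is below a constant, this capacity is of order $1/(1+k_S)$, as it is without lines.
- If there is no storage, it stays bounded away from zero for every finite $k_T$.
- If $k_S$ and $k_Sk_T$ exceed a constant, it is of order $n^{-1/2}$, where $n$ is the number of location–period pairs. This is its order under unlimited storage and transmission.

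Thus, arbitrarily thin lines eliminate flexible capacity in the limit if they are paired with enough storage. The required storage is inversely proportional to the line capacity.

We then let the firm choose wind, storage, and line capacities in a Gaussian version of the model (Proposition 3). Wind and flexible plants remain complements if only one of the two technologies is available. If lines are cheap and storage is sufficiently cheaper, neither a subsidy for flexible plants nor a tax on their fuel affects wind investment in the limit.

Section 2 discusses earlier work and Section 3 presents the model. Sections 4 and 5 contain the results, Section 6 examines our assumptions, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

Chao (2011) observes in simulations that wind complements gas turbines, and Kök et al. (2020) prove this under log-concavity and negative dependence. Eisenack and Mier (2019) consider several types of dispatchability, and Peng et al. (2024) add storage to renewable and flexible capacity. These models have a single location, and the threshold that we find does not occur at a single location.

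The closest model to ours is that of Kanoria et al. (2011). They design linear-quadratic controllers for one- and two-dimensional grids with storage and estimate the expected imbalance. The product of the two capacities already appears in their estimates. We study the optimal investment in flexible plants, which behaves differently: it vanishes at finite infrastructure while the expected imbalance does not. Jensen and Greiner (2014) report another kind of transition, in the storage requirement as a function of renewable penetration.

Our result also relates to risk pooling. Eppen (1979) obtains the square-root law for complete pooling, and Jordan and Graves (1995) show that sparse networks can capture most of its benefit. We determine, up to constants, when local links of bounded capacity attain the square-root law for flexible capacity.

Our methods come from statistical mechanics. The set of locations and periods with a shortage is a minimum cut, and hence a ground state of a random-field Ising model. Imry and Ma (1975) predicted that weak disorder destroys order in this model in two dimensions but not in three. Aizenman and Wehr (1990) proved the first claim, and Imbrie (1985) and Bricmont and Kupiainen (1988) proved the second. In our setting the grid supplies two dimensions and storage supplies the third. Our bound for systems without storage is a version of the Aizenman–Wehr effect. We do not claim that its exponent is sharp (see Ding and Wirth 2023).

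These results do not yield Proposition 2(iii). The short proof of order by Ding and Zhuang (2024) reverses the sign of the disorder inside a contour, and its extension by Chen et al. (2025) also requires a local symmetry. Skewed and seasonal net loads have no such symmetry. Moreover, the disorder in our problem can be arbitrarily *strong* relative to the line capacities. We replace sign reversal with an argument that splices together several independent weather scenarios, and we obtain the correct dependence on both capacities. We borrow from Ding and Zhuang the idea of modifying the disorder together with the configuration. The multiscale coarse-graining goes back to Chalker (1983) and Fisher et al. (1984).

## 3 Model

Locations form an $L\times L$ grid with opposite sides identified, where $L\ge4$ is a power of two. The horizon is cyclic and has $N=\tau L$ periods, where $\tau$ is the fixed length of a seasonal cycle. A *site* $x$ consists of a location and a period $t$, so there are $n=L^2N$ sites.

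*Line edges* join neighboring locations in the same period and have capacity $w_e=k_T$. *Storage edges* join consecutive periods at the same location. Measuring stored energy from the half-full level gives them capacity $w_e=k_S/2$. A flow $f_{xy}=-f_{yx}$ is feasible if $|f_e|\le w_e$ on every edge. Its net outflow at $x$ is $\operatorname{div}f_x=\sum_yf_{xy}$.

Each location has inflexible, renewable, and flexible capacities $k_I$, $k_R$, and $k_F$. Equal capacities across locations entail no loss, by convexity and symmetry. With demand $\Xi_x$ and renewable availability $\Theta_x$, the net load is $X_x=\Xi_x-k_R\Theta_x$.

**Assumption 1.** *The shocks $\omega_x=(\eta_x,\zeta_x)$ are independent standard normal vectors, with $\zeta_x$ scalar, and*
$$\Xi_x=\xi_t\big((\eta_{x+y})_{\|y\|_\infty\le\rho}\big)+\sigma\zeta_x,\qquad \Theta_x=\theta_t\big((\eta_{x+y})_{\|y\|_\infty\le\rho}\big).$$
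*Here $\sigma>0$, $\rho<\infty$, and the functions $\xi_t,\theta_t$ are Lipschitz and $\tau$-periodic in $t$. None of them depends on $L$.*

For example, $\Theta_x$ may be a power curve applied to a Gaussian wind field, or a daylight profile times a bounded cloud factor. Its correlation with demand may have either sign.

The inflexible source always runs at capacity. The flexible source has generation cost $c_F>0$, and a shortage costs $r>c_F$ per unit. After observing $X$, the firm solves
$$C(\boldsymbol k,X)=\min_{0\le q_x\le k_F,\ f\text{ feasible}}\ \sum_x\Big[c_Fq_x+r\,(X_x+\operatorname{div}f_x-k_I-q_x)^+\Big].\tag{1}$$
Let $b$ be the investment plus generation cost of the inflexible source, and let $\alpha_F$ be the investment cost of the flexible source, both per unit and period. For given $k_R$, $k_S$, and $k_T$, the first-stage problem is
$$\min_{k_I\in\mathbb R,\ k_F\ge0}\ bk_I+\alpha_Fk_F+\frac1nE[C(\boldsymbol k,X)].\tag{2}$$
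We focus on systems in which the inflexible source is built, so we omit the constraint $k_I\ge0$. It is slack whenever mean demand is large enough. For $k_S=k_T=0$, problems (1) and (2) are those of Kök et al. (2020) at a given renewable capacity.

**Assumption 2.** *The fractiles $p_I=(b-\alpha_F)/c_F$ and $p_F=\alpha_F/(r-c_F)$ satisfy $0<p_F<p_I<1$.*

This is the condition for an interior solution in the model without infrastructure.

For a set of sites $U$, we write $X(U)=\sum_{x\in U}X_x$. We let $\partial U$ be the set of edges with exactly one endpoint in $U$, and $w(\partial U)$ their total capacity. The letters $c$ and $C$ denote positive constants. They may depend on the data in Assumption 1, on $k_R$, and on $b,\alpha_F,c_F,r$, but not on $k_S$, $k_T$, or $L$.

## 4 Optimal Capacity Investments

We begin with dispatch. Let $u$ be the vector of smallest Euclidean norm among the vectors $X+\operatorname{div}f$ with $f$ feasible. We call $u$ the *smoothed net load*. The following lemma is an instance of the minimum-norm principle of Fujishige (1980).

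**Lemma 1.** *For every $h$,*
$$S(h;X):=\sum_x(u_x-h)^+=\max_U\big\{X(U)-h|U|-w(\partial U)\big\},\tag{3}$$
*and $U=\{x:u_x>h\}$ attains the maximum. Moreover, $C(\boldsymbol k,X)=c_FS(k_I;X)+(r-c_F)S(k_I+k_F;X)$.*

One flow is therefore optimal for every conventional portfolio. Define the load duration curve $P(h)=n^{-1}\sum_x\Pr(u_x>h)$.

**Proposition 1.** *Under Assumptions 1 and 2, problem (2) has a unique solution. It is given by $P(k_I^*)=p_I$ and $P(k_I^*+k_F^*)=p_F$.*

The loss-of-load probability equals $p_F$ for every infrastructure, which extends the reliability result of Kök et al. (2020). Flexible capacity is the distance between two quantiles of the smoothed net load. Our main result determines when this distance collapses.

**Proposition 2.** *Fix $k_R$ and let Assumptions 1 and 2 hold. There are constants $c,C>0$ such that the following statements hold for all sufficiently large $L$. The required size of $L$ depends on $(k_S,k_T)$ only through an upper bound on $k_S$.*

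*(i) If $(1+k_S)k_T\le c$, then $\dfrac{c}{1+k_S}\le k_F^*\le\dfrac{C}{1+k_S}$.*

*(ii) If $k_S=0$, then $k_F^*\ge c\,e^{-Ck_T^2}$.*

*(iii) If $k_S\ge C$ and $k_Sk_T\ge C$, then $\dfrac{c}{\sqrt n}\le k_F^*\le\dfrac{C}{\sqrt n}$.*

With unlimited infrastructure, $u_x$ is the average of $X$, whose quantiles are of order $n^{-1/2}$ apart. Part (iii) attains this order with capacities that do not grow with the system. It does so although the infrastructure cannot absorb every fluctuation. Because $u_x\ge X_x-4k_T-k_S$, the expected shortage per site stays bounded away from zero.

The intuition for the product is as follows. A battery of size $k_S$ smooths the local net load over about $k_S^2$ periods and leaves a residual of order $1/k_S$. Lines much thinner than $1/k_S$ barely change this residual. Lines much thicker than $1/k_S$ pool it among neighbors.

The difficult point is that pooling then continues at *every* larger scale. A region of $a\times a$ locations over $ak_S^2$ periods has an imbalance of order $a^{3/2}k_S$. Its boundary capacity is at least of order $a^2k_S$, so larger regions are easier to balance. Local shortages remain, but they are too infrequent to pay for a flexible plant.

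To make this precise, we suppose that large shortage and surplus regions coexist. We splice several independent scenarios along the boundaries of these regions, which removes at least half of the boundary cost in (3). We then show that the spliced weather is too similar to ordinary weather to permit such a gain.

## 5 Interaction Between Energy Sources

To vary the renewable capacity, we specialize to Gaussian weather, which Kök et al. (2020) also use in their calibration.

**Assumption 3.** *Let $Z$ and $Z'$ be independent copies of the field $\sum_{\|y\|_\infty\le\rho}a_y\cdot\eta_{x+y}+\sigma\zeta_x$, with $\sigma>0$. For some $\sigma_\Xi,\sigma_\Theta>0$ and $\varrho\in(-1,0]$,*
$$\Xi=\mu_\Xi+\sigma_\Xi\big(\varrho Z+\sqrt{1-\varrho^2}\,Z'\big),\qquad\Theta=\mu_\Theta+\sigma_\Theta Z.$$

The net load then has the law of $\mu_\Xi-k_R\mu_\Theta+sZ$. The scale
$$s=s(k_R)=\big(\sigma_\Xi^2-2\varrho\sigma_\Xi\sigma_\Theta k_R+\sigma_\Theta^2k_R^2\big)^{1/2}$$
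increases in $k_R$.

**Corollary 1.** *Under Assumptions 2 and 3, there is $c>0$, independent of $k_R$, with the following properties. If $s\le c\min\{k_S,\sqrt{k_Sk_T}\}$, then $k_F^*\to0$ as $L\to\infty$. If $(s+k_S)k_T\le cs^2$, then $k_F^*$ is of order $s^2/(s+k_S)$ for large $L$.*

When $k_T\le k_S$, a large system can thus add wind without flexible backup until the variability of its net load reaches the order of $\sqrt{k_Sk_T}$.

Now let the firm also choose $k_S$ and $k_T$, at unit costs $\alpha_S,\alpha_T>0$, and $k_R\ge0$, at cost $\alpha_Rk_R+\gamma k_R^2/2$. The parameter $\gamma>0$ reflects that the cheapest wind sites are used first. The optimal wind capacity is unique.

**Proposition 3.** *Let Assumption 3 hold. Consider two cost pairs $(\alpha_F,c_F)$ and $(\alpha_F',c_F')$ that satisfy Assumption 2, with optimal wind capacities $k_R^*$ and $k_R'$.*

*(i) Suppose that the firm can build only storage or only lines, at any positive price. If $\alpha_F'<\alpha_F$, $c_F'=c_F$, and $\liminf_Lk_R^*>0$, then $\liminf_L(k_R'-k_R^*)>0$.*

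*(ii) Suppose that it can build both. There is $\bar\alpha>0$ such that the following holds for every $\alpha_T\in(0,\bar\alpha]$ and all $\alpha_S>0$ that are sufficiently small given $\alpha_T$. As $L\to\infty$, the optimal flexible capacity is $O(n^{-1/2})$ under both cost pairs, and $|k_R'-k_R^*|=O(n^{-1/2})$.*

Part (i) shows that, in this setting, the conclusion of Kök et al. (2020) survives any fall in the price of one technology. Part (ii) identifies where it ends. In that regime a gas subsidy no longer promotes wind. A carbon tax that falls only on the flexible source no longer affects wind either.

## 6 Discussion of Modeling Assumptions

### 6.1 Operating Frictions

Proposition 2(iii) is stable under small departures from ideal operation.

**Proposition 4.** *Fix $k_R$ and let Assumptions 1 and 2 hold. Consider another dispatch model whose expected cost per site is never below that of (1), and exceeds it by at most $\delta$ whenever $k_F=0$. There is $C$ such that, if $k_S\ge C$, $k_Sk_T\ge C$, and $L$ is large, every optimal portfolio in that model has $k_F\le C(\delta+n^{-1/2})$.*

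Ramp limits, start-up costs, and minimum downtimes of the flexible source give $\delta=0$, so the upper bound is unchanged.

Suppose instead that the firm dispatches in windows of $W$ periods, where $W$ divides $N$. It sees only the current window and returns its storage to half full at the end of it. Resetting the storage in the ideal dispatch shows that $\delta\le rk_S/(2W)$.

### 6.2 Limits of the Analysis

We locate the threshold only up to constants, and the constants in the proof are too large for calibration. We do not show that there is a single critical value, and we do not treat small positive storage combined with thick lines.

With a fixed forecast horizon, positive losses, or loop-flow constraints, Proposition 4 bounds the flexible capacity but does not show that it vanishes. Finally, Assumption 1 excludes weather shocks that span the entire region or horizon.

## 7 Conclusion

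In a lossless lattice system with perfect foresight and finite-range weather, the need for flexible plants has a threshold. Storage alone and transmission alone leave a positive flexible capacity at every location. Together they remove it in the large-system limit, once storage and the product of the two capacities exceed a constant.

The effect of a gas subsidy on wind investment can therefore depend on the infrastructure in a way that a single-location model cannot detect. A study that evaluates batteries and lines separately may find that neither replaces flexible generation even when their combination does.

---

# Appendix: Proofs

Throughout, $\mu=n^{-1}\sum_xEX_x$, $\Delta=p_I-p_F$, and $p_0=\min\{p_F,1-p_I\}$. We write $h_1=k_I^*$ and $h_2=k_I^*+k_F^*$.

## A Dispatch and Investment

**Proof of Lemma 1.** For any feasible flow $f'$ and any set $U$,
$$\sum_x(X_x+\operatorname{div}f'_x-h)^+\ge X(U)-h|U|-w(\partial U).$$
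Let $f$ be a flow that produces $u$. If $x$ and $y$ are adjacent and $u_x>u_y$, then $f_{xy}=-w_{xy}$, since otherwise sending more from $y$ to $x$ would lower the norm. Equality therefore holds for $f'=f$ and $U=\{u>h\}$. This proves (3), and it shows that $f$ minimizes the left side for every $h$.

For a given flow, the least cost at a site with load $y=X_x+\operatorname{div}f'_x$ is $c_F(y-k_I)^++(r-c_F)(y-k_I-k_F)^+$. The flow $f$ minimizes the sums of both terms. □

**Proof of Proposition 1.** Adding a constant to $X$ adds it to $u$. The average of the $\zeta_x$ is normal and independent of the deviations from that average. Hence each $u_x$ has a positive density, and $P$ is continuous and strictly decreasing.

Let $g(h)=ES(h;X)/n$, so that $g'=-P$, and let $K=k_I+k_F$. The objective in (2) equals
$$c_F\,[p_Ik_I+g(k_I)]+(r-c_F)\,[p_FK+g(K)].\tag{A.1}$$
The two brackets are strictly convex and are minimized at the stated quantiles. These satisfy $k_I<K$ because $p_F<p_I$. □

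## B Auxiliary Lemmas and the Lower Bounds

We use Gaussian concentration. A $\lambda$-Lipschitz function $G$ of a standard normal vector satisfies $Ee^{t(G-EG)}\le e^{t^2\lambda^2/2}$ for all $t$, and thus $\operatorname{Var}G\le\lambda^2$. Assumption 1 and the Cauchy–Schwarz inequality give the following fact.

**(L)** Let $G(X)$ be 1-Lipschitz in the $\ell^1$ norm, and let $D$ be a set of sites. Then $G$ is $C\sqrt{|D|}$-Lipschitz as a function of the shocks in $D$. If $G$ depends only on $(X_x)_{x\in D}$, it is $C\sqrt{|D|}$-Lipschitz as a function of all shocks.

By (3), this applies to $S(h;\cdot)$. The next lemma is a variant of a bound of Russo and Zou (2016). Here $H$ denotes Shannon entropy.

**Lemma 2.** *Let $(W_a)$ be a finite family of random variables with $Ee^{tW_a}\le e^{t^2v_a/2}$ for $t>0$. Every random index $\mathbf a$, which may depend on the family, satisfies $EW_{\mathbf a}\le\sqrt{2E[v_{\mathbf a}]H(\mathbf a)}$.*

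**Proof.** Let $\pi$ be the law of $\mathbf a$. By Jensen's inequality,
$$E\big[tW_{\mathbf a}-t^2v_{\mathbf a}/2+\log\pi(\mathbf a)\big]\le\log\sum_a\pi(a)\,Ee^{tW_a-t^2v_a/2}\le0.$$
Optimize over $t$. □

Let $R\le L$ be a power of two. Divide the horizon at each location into *cells* of $R$ consecutive periods. For a subset $I$ of a cell $Q$, let $\operatorname{sw}(I)$ be the number of *switches*, that is, edges within $Q$ that have exactly one endpoint in $I$. Define
$$V_Q(X)=\max_{I\subseteq Q}\Big\{\big|X(I)-\mu|I|\big|-\sqrt R\,\operatorname{sw}(I)\Big\}\ge0.$$

**Lemma 3.** *We have $EV_Q^3\le CR^{3/2}$. If $R=1$ or $k_S\ge2\sqrt R$, then every $h$ with $p_0\le P(h)\le1-p_0$ satisfies $|h-\mu|\le C/\sqrt R$.*

**Proof.** Put $Y=X-\mu$. For a time interval $I'$, periodicity gives $|EY(I')|\le C$, so (L) gives $E|Y(I')|^6\le C|I'|^3$.

Write $I$ as the disjoint union of its maximal dyadic subintervals. For $l\ge1$, at most $\operatorname{sw}(I)$ of them have length $2^{-l}R$, because their parents are distinct and each parent contains a switch. Let $t_l=2^{-l/4}\sqrt R/6$, so that $\sum_{l\ge1}t_l\le\sqrt R$. Then
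$$V_Q\le|Y(Q)|+\sum_{l\ge1}\ \sum_{I'\text{ dyadic},\ |I'|=2^{-l}R}\big(|Y(I')|-t_l\big)^+.$$
Since $(|y|-t)^+\le y^6/t^5$, level $l$ has expectation at most $C2^{-3l/4}\sqrt R$. Thus $EV_Q\le C\sqrt R$, and the third moment follows from (L).

If $R=1$ or $k_S\ge2\sqrt R$, then (3) gives $S(\mu;X)\le\sum_QV_Q$. Because $\sum_xu_x=\sum_xX_x$,
$$n^{-1}\sum_xE|u_x-\mu|=2ES(\mu;X)/n\le C/\sqrt R.$$
Markov's inequality completes the proof. □

**Lemma 4.** *Let $\psi$ be a function on the sites such that the matrix $\Psi_{xy}=\psi(x-y)$ is symmetric and positive semidefinite. Let $\nabla_1,\nabla_2$ be the spatial difference operators and $\nabla_3$ the temporal one. Then*
$$\sigma\Delta\,\psi(0)\le\tfrac12k_F^*\|\psi\|_2+k_T\big(\|\nabla_1\psi\|_2+\|\nabla_2\psi\|_2\big)+\tfrac12k_S\|\nabla_3\psi\|_2.$$

**Proof.** Let $\Pi$ be the Euclidean projection onto the polytope
$$\{q-\operatorname{div}f':q\in[h_1,h_2]^n,\ f'\text{ feasible}\}.$$
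Let $\bar u$ be $u$ truncated to $[h_1,h_2]$, and let $f$ produce $u$. We claim that $\Pi(X)=\bar u-\operatorname{div}f$.

The residual of this candidate is $d=u-\bar u$. It satisfies $\langle d,q-\bar u\rangle\le0$ for every $q\in[h_1,h_2]^n$. It also satisfies $\langle d,\operatorname{div}(f'-f)\rangle\ge0$ for every feasible $f'$, because $d_x>d_y$ implies $u_x>u_y$ and hence $f_{xy}=-w_{xy}$. These two inequalities prove the claim.

If $h_1<u_x<h_2$, then $d_x=0$, and the same inequalities show that $\Pi(X+t1_x)=\Pi(X)+t1_x$ for small $|t|$. The Jacobian $D\Pi$ is symmetric and positive semidefinite almost everywhere, since $\Pi$ is the gradient of a convex function. Hence $D\Pi\succeq\operatorname{diag}(1\{h_1<u_x<h_2\})$.

Let $Y=\Psi\zeta$. Gaussian integration by parts and Proposition 1 give
$$E\langle Y,\Pi(X)\rangle=\sigma E\operatorname{tr}(\Psi\,D\Pi)\ge n\sigma\Delta\,\psi(0).$$
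On the other hand,
$$\langle Y,\Pi(X)\rangle\le\frac{h_1+h_2}2\sum_xY_x+\frac{k_F^*}2\sum_x|Y_x|+\sum_{e=xy}w_e|Y_x-Y_y|.$$
Take expectations and bound each absolute first moment by the standard deviation. □

**Proof of Proposition 2(i), (ii), and the lower bound in (iii).** The choice $\psi\equiv1$ gives $k_F^*\ge2\sigma\Delta/\sqrt n$.

For (i), let $\psi$ equal $(1-|t|/a)^+$ at location $0$ and zero elsewhere, where $a\le N/2$ is a positive integer. Lemma 4 gives
$$\sigma\Delta\le\tfrac12k_F^*\sqrt a+2k_T\sqrt{2a}+k_S/\sqrt{2a}.$$
Taking $a=\max\{1,\lceil2k_S^2/(\sigma\Delta)^2\rceil\}$ yields
$$k_F^*\ge\frac{(\sigma\Delta)^2}{\sigma\Delta+2k_S}-6k_T,$$
which implies the lower bound. For the upper bound, apply Lemma 3 to $h_1$ and $h_2$, with $R$ the largest power of two not exceeding $\max\{1,k_S^2/4\}$.

For (ii), let $\psi$ vanish outside period $0$. In period $0$, let it solve $(\lambda+\nabla_1^*\nabla_1+\nabla_2^*\nabla_2)\psi=1_0$ on the grid, where $\lambda\in(0,1)$. Then
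$$\lambda\|\psi\|_2^2+\|\nabla_1\psi\|_2^2+\|\nabla_2\psi\|_2^2=\psi(0).$$
This function is the periodization of the nonnegative solution on $\mathbb Z^2$. The Fourier representation of the latter gives $\psi(0)\ge(4\pi)^{-1}\log(1/\lambda)$. Lemma 4 now yields
$$k_F^*\ge2\sqrt\lambda\,\big(\sigma\Delta\sqrt{\psi(0)}-\sqrt2\,k_T\big).$$
Take $\lambda=e^{-C(1+k_T^2)}$ with $C$ large. □

## C The Upper Bound in Proposition 2(iii)

Let $R$ be the largest power of two not exceeding $\max\{1,k_S/(8k_T)\}$, and put $\kappa=k_S/\sqrt R$. Then
$$k_TR\ge k_S/16,\qquad 4k_TR\le k_S/2\ \text{ if }R>1,\qquad\kappa\ge\min\{k_S,\sqrt{8k_Sk_T}\}.\tag{C.1}$$
It suffices to prove the bound when $\kappa$ is large. Under the hypothesis of (iii), $R$ is bounded in terms of $k_S$. There are $n_c=n/R$ cells, and we write $L/R=2^J$.

We identify a set $A$ with its indicator and define
$$\operatorname{per}(A)=\#\{\text{storage edges in }\partial A\}+R^{-1}\#\{\text{line edges in }\partial A\}.$$
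By (C.1), $w(\partial A)\ge k_S\operatorname{per}(A)/16$.

Consider a box of $a\times a$ locations and $a'$ periods. Let $\vartheta$ be the smaller of the fractions of the box occupied by $A$ and by $A^c$. Counting only edges within the box,
$$\vartheta\le\frac{\#\{\text{storage edges in }\partial A\}}{a^2}+\frac{\#\{\text{line edges in }\partial A\}}{aa'}.\tag{C.2}$$
To see this, join two independent uniform sites by changing one coordinate at a time. They have different values of $A$ with probability at least $\vartheta$. In that event, one of the three axis-parallel lines used contains a boundary edge, and each of these lines is uniformly distributed.

**Removing small islands.** Fix $h\in\{h_1,h_2\}$ and let $U=\{u>h\}$. A *ball* of radius $j\ge1$ is any translate, by any site vector, of a block of $2j+1$ cells in each of the three directions. Its *shell* is its outer layer of cells. A set is *$M$-reduced* if it is constant on every ball of radius less than $M$ on whose shell it is constant.

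We construct $M$-reduced sets $A_M$ for $M=1,2,4,\dots,2^{J-1}$, starting from $A_1=U$. To obtain $A_{2M}$ from $A_M$, repeatedly pick a violating ball of radius less than $2M$ uniformly at random and fill it with the value on its shell. Each step deletes boundary edges and creates none, so the process stops. The sets have three properties.

- **(R1)** $A_M$ agrees with $U$ at both endpoints of every edge in $\partial A_M$. In particular, $\partial A_M\subseteq\partial U$.
- **(R2)** $|A_{2M}\triangle A_M|\le4MR\operatorname{per}(A_M)$. Indeed, moving forward in time from a changed site leads to a storage edge deleted in the same step. At most $4MR$ sites lead to the same edge.
- **(R3)** The joint law of $(\omega,U,A_M)$ is invariant under spatial shifts and under time shifts by $\tau$.

Fix an integer $m$ with $m(1-p_0/2)^{m-1}\le1/4$. Then fix $\varepsilon>0$ with $\varepsilon\le p_0/200$ and $26\tau m^2\varepsilon\le1/4$.

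**Lemma 5.** *If $\kappa$ and $J$ exceed suitable constants, then $E\operatorname{per}(A_M)\le\varepsilon n_cM^{-5/4}$ for $M=1,2,4,\dots,2^{J-1}$.*

**Proof.** Let $M$ be the smallest value at which the claim fails. Put $A=A_M$ and $\mathcal P=E\operatorname{per}(A)$. By this choice and (R2),
$$\mathcal P>\varepsilon n_cM^{-5/4},\qquad E|A\triangle U|\le4\varepsilon n\sum_{j\ge0}2^{-j/4}\le26\varepsilon n.\tag{C.3}$$
Write $\operatorname{val}(U';X)=X(U')-h|U'|-w(\partial U')$ and $S(X)=S(h;X)$.

*Step 1: Splicing scenarios gains a fixed share of the boundary cost.* Define
$$v_x=(X_x-h)1_U(x)-\tfrac12\sum_{e\ni x,\ e\in\partial U\setminus\partial A}w_e.$$
Then $\sum_xv_x=S(X)+w(\partial A)$. We have $\operatorname{val}(U;X)\ge0$, and $|h-\mu|\le C$ by Lemma 3. Hence both $Ew(\partial U)$ and $\sum_xE|v_x|$ are at most $Cn$.

By (R3) and (C.3), $\Pr(x\in A\triangle U)\le26\tau\varepsilon$ for every $x$. By (R3), $\Pr(x\in A)$ varies over $x$ by at most $\tau/n$ times the expected number of storage edges in $\partial A$. This variation is at most $\tau\mathcal P/n$, and it is also at most $C/k_S\le C/\kappa$. The average of $\Pr(x\in U)$ lies in $[p_0,1-p_0]$. For large $\kappa$, therefore, $\Pr(x\in A)\in[p_0/2,1-p_0/2]$ for every $x$.

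For $B\in\{A,A^c\}$, let $q_x=\Pr(x\notin B)$, let $q$ be its value at a fixed site, and let $T_B=\sum_xE[v_x;x\in B]$. One of the two choices of $B$ satisfies
$$\frac{T_B}{1-q}\ge\frac{T_{B^c}}q.\tag{C.4}$$
Fix this deterministic choice.

Take $m$ independent copies of the whole construction, indexed by a superscript $i$. Let $\iota(x)$ be the first $i$ with $x\in B^i$, or $m$ if there is none. Define the spliced load and the spliced set by
$$\tilde X_x=X_x^{\iota(x)},\qquad\tilde U=\{x:x\in U^{\iota(x)}\}.$$
By independence,
$$Ev_x^{\iota(x)}=(1+q_x+\dots+q_x^{m-1})\,E[v_x;x\in B]+q_x^{m-1}E[v_x;x\notin B].$$
Replacing every $q_x$ by $q$ changes the sum over $x$ by at most $m^2(\tau\mathcal P/n)\sum_xE|v_x|\le C\mathcal P$. After the replacement, the sum equals $(1-q^m)T_B/(1-q)+q^mT_{B^c}/q$. By (C.4), this is at least $T_B+T_{B^c}$. Thus
$$E\sum_xv_x^{\iota(x)}\ge ES(X)+Ew(\partial A)-C\mathcal P.\tag{C.5}$$

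Consider an edge $e=xy\in\partial\tilde U$, and let $i=\min\{\iota(x),\iota(y)\}$. If $e\notin\partial A^i$, then $\iota(x)=\iota(y)=i$ and $e\in\partial U^i\setminus\partial A^i$. The sum in (C.5) already charges $w_e$ in full for such an edge.

Otherwise, label the endpoints so that $x\in B^i$ and $y\notin B^i$. By (R1), $\tilde U$ takes at $x$ the value that $A$ takes on $B$. Since $\tilde U$ takes the other value at $y$, one of two events occurs:

- $y\notin B^{i'}$ for all $i'\ne i$;
- $y\in A^{i'}\triangle U^{i'}$ for some $i'>i$.

Both events are independent of copy $i$. Summing over $i$ and the two labelings, the probability that $e$ is an uncharged edge of $\partial\tilde U$ is at most
$$\Pr(e\in\partial A)\,\big[m(1-p_0/2)^{m-1}+26\tau m^2\varepsilon\big]\le\tfrac12\Pr(e\in\partial A).$$
Combining this with (C.5) gives
$$E\operatorname{val}(\tilde U;\tilde X)\ge ES(X)+(k_S/32-C)\,\mathcal P.\tag{C.6}$$
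The remaining steps show that the left side is at most $ES(X)+C\sqrt R\,\mathcal P$.

*Step 2: The splicing pattern has little entropy.* For $0\le k\le J$, partition the cells into nested dyadic *$k$-cubes* with $2^k$ cells per side. Call a cube *active* if $A$ is not constant on the union of the cube and its 26 neighbors. The parent of an active cube is active. We claim that
$$E\,\#\{\text{active }k\text{-cubes}\}\le C\mathcal P2^{-k}.\tag{C.7}$$

Suppose first that $2^k\le M/4$. Center balls of radii $2\cdot2^k,\dots,3\cdot2^k$ at one cell of an active cube. Since $A$ is $M$-reduced, it is not constant on any of their shells. Each shell is a face-connected union of cells, so it contains either a storage edge or $R$ line edges of $\partial A$. Together these disjoint shells contribute at least $2^k$ to $\operatorname{per}(A)$. Each edge is counted for boundedly many cubes, which gives (C.7).

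If $2^k>M/4$, then (C.3) bounds the total number of $k$-cubes by
$$n_c8^{-k}\le C\mathcal P2^{-7k/4}.\tag{C.8}$$
This proves (C.7) in the second case, and it applies in particular to $k=J$.

A family $\mathcal Q$ of active $k$-cubes can be described from the top down by a prefix code. The code uses one bit for each $J$-cube and eight bits for each cube that strictly contains a member of $\mathcal Q$. If $E|\mathcal Q|\le C\mathcal P4^{-k}$, then (C.7) and (C.8) give
$$H(\mathcal Q)\le n_c8^{-J}+8\sum_{j>k}\min\{E|\mathcal Q|,\,C\mathcal P2^{-j}\}\le C\mathcal P2^{-3k/2}.\tag{C.9}$$

Let $A^{[k]}$ be the union of the $k$-cubes that are more than half filled by $A$. For $k<J$, call a $k$-cube a *flip* if $A^{[k]}$ and $A^{[k+1]}$ differ on it. Both $A$ and $A^c$ occupy at least $1/16$ of the parent of a flip. Hence flips are active, and by (C.2) there are at most $C4^{-k}\operatorname{per}(A)$ of them.

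Define $\iota_k$ from the $m$ copies of $A^{[k]}$ exactly as $\iota$ was defined from the copies of $A$. The sequence $(\iota_k,\dots,\iota_J)$ is determined by the values on the $J$-cubes and the flips at scales $k$ and above, in all copies. Therefore
$$H(\iota_k,\dots,\iota_J)\le C\mathcal P2^{-3k/2},\qquad E\,\#\{x:\iota_k(x)\ne\iota_{k+1}(x)\}\le CR\,\mathcal P2^k.\tag{C.10}$$

*Step 3: Splicing the shocks has a small effect.* For a map $a$ from sites to $\{1,\dots,m\}$, let $X[a]$ be the net load generated by the shocks $(\omega_x^{a(x)})_x$. If $a$ is deterministic, $X[a]$ has the law of $X$.

Let $a$ and $a'$ be deterministic, and condition on the shocks that they share. Then $S(X[a])-S(X[a'])$ is a difference of two independent copies of one function of the remaining shocks. By (L), it satisfies the hypothesis of Lemma 2 with $v=C\,\#\{a\ne a'\}$. Lemma 2 and (C.10) give
$$E\big[S(X[\iota_k])-S(X[\iota_{k+1}])\big]\le C\sqrt R\,\mathcal P\,2^{-k/4}.$$
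At the top scale, Lemma 2, (L), and (C.3) give
$$ES(X[\iota_J])-ES(X)\le C\sqrt{n\cdot n_c8^{-J}}=C\sqrt R\,n_c2^{-3J/2}\le C\sqrt R\,\mathcal P.$$
Summing over scales,
$$ES(X[\iota_0])\le ES(X)+C\sqrt R\,\mathcal P.\tag{C.11}$$

*Step 4: The seams have a small effect.* Let $k_0\ge0$ be the least integer with $2^{k_0}\ge\rho$. Let $D$ be the union of the $k_0$-cubes that are active in some copy. Outside $D$, we have $\tilde X=X[\iota_0]$. By (C.7), (C.9), and (C.10), both the expected number of cells in $D$ and $H(D,\iota_0)$ are at most $C\mathcal P$.

For a cell $Q\subseteq D$, put $j_Q=\operatorname{sw}(\tilde U\cap Q)$. If $j_Q\ge2$, modify $\tilde U$ in $Q$ so that its first and last values are unchanged and it has at most one switch. This removes at least $\max\{2,j_Q-1\}$ storage edges from the boundary. It adds line edges of total capacity at most $4Rk_T\le k_S/2$, by (C.1). The boundary cost therefore falls by at least $(j_Q-1)k_S/4$. Let $U'$ be the set obtained after treating all cells of $D$.

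Split $\tilde U\cap Q$ according to the value of $\iota$. The $m$ pieces have at most $mj_Q+2\sum_i\operatorname{sw}(A^i\cap Q)$ switches in total. Lemma 3 gives $R|h-\mu|\le C\sqrt R$. By the definition of $V_Q$,
$$(\tilde X-h)(\tilde U\cap Q)-(X[\iota_0]-h)(U'\cap Q)\le V_Q(X[\iota_0])+\sum_iV_Q(X^i)+\sqrt R\,\Big(mj_Q+2\sum_i\operatorname{sw}(A^i\cap Q)+C\Big).$$
If $\kappa\ge4m$, the saving in boundary cost absorbs $m\sqrt R\,(j_Q-1)^+$. Since $\operatorname{val}(U';X[\iota_0])\le S(X[\iota_0])$, we obtain
$$\operatorname{val}(\tilde U;\tilde X)\le S(X[\iota_0])+\sum_{Q\subseteq D}\Big[V_Q(X[\iota_0])+\sum_iV_Q(X^i)+C\sqrt R\Big]+2\sqrt R\sum_i\operatorname{per}(A^i).$$

Take a deterministic value of $(D,\iota_0)$ in which $D$ has $d$ cells. The sum over $Q$ has mean at most $Cd\sqrt R$ by Lemma 3, and it is $C\sqrt{dR}$-Lipschitz in the shocks by (L). Apply Lemma 2 to the centered sum, with the random index $(D,\iota_0)$. This bounds the expectation of the sum by $C\sqrt R\,\mathcal P$. Together with (C.11),
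$$E\operatorname{val}(\tilde U;\tilde X)\le ES(X)+C\sqrt R\,\mathcal P.$$

Compare this with (C.6) and divide by $\mathcal P>0$. We obtain $\kappa\le C$, with a constant that does not depend on $M$, $R$, or $L$. This is a contradiction for large $\kappa$. □

**Completion of the proof.** Take $M=2^{J-1}$. Lemma 5 and (R2) give $E|A_M\triangle U|\le26\varepsilon n$. Applied to the whole system, (C.2) bounds the expected minority fraction of $A_M$ by
$$RL^{-2}E\operatorname{per}(A_M)\le\varepsilon\tau L\,\big(L/(2R)\big)^{-5/4},$$
which tends to zero. Let $U_j=\{u>h_j\}$ and $\phi_j=|U_j|/n$. For large $L$, we have $E\min\{\phi_j,1-\phi_j\}\le p_0/6$ for $j=1,2$.

We know that $E(1-\phi_1)=1-p_I\ge p_0$. Also, $1-\phi\le3\min\{\phi,1-\phi\}$ whenever $\phi>1/4$. Hence $\Pr(\phi_1\le1/4)\ge p_0/2$. In the same way, $\Pr(\phi_2\ge3/4)\ge p_0/2$.

The random variable
$$G=S(h_1;X)-S(h_2;X)=\int_{h_1}^{h_2}\big|\{u>h\}\big|\,dh$$
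lies between $nk_F^*\phi_2$ and $nk_F^*\phi_1$. It is therefore at most $nk_F^*/4$ with probability at least $p_0/2$, and at least $3nk_F^*/4$ with probability at least $p_0/2$. It follows that $\operatorname{Var}G\ge p_0(nk_F^*)^2/16$. By (L), $\operatorname{Var}G\le Cn$. Thus $k_F^*\le C/\sqrt n$. □

## D Interactions and Frictions

**Proof of Corollary 1.** Subtract the mean net load from $k_I$, and divide the capacities $k_I,k_F,k_S,k_T$ by $s$. Then apply Proposition 2 to the net load $Z$. □

**Proof of Proposition 3.** Let $\Gamma$ be the minimal cost per site for the net load $Z$, including $\alpha_Sk_S+\alpha_Tk_T$. Let $\varphi$ be the flexible capacity in a corresponding optimal solution. Primes refer to the second cost pair. By scaling, $k_R^*$ minimizes
$$(\alpha_R-b\mu_\Theta)k_R+\gamma k_R^2/2+\Gamma s(k_R),\tag{D.1}$$
and the optimal flexible capacity is $s(k_R^*)\varphi$.

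Let $O(k_S,k_T)$ be the value of (2) for $Z$. Since $Z$ has mean zero, a bracket in (A.1) with fractile $p$ and level $h$ is the site average of $E[(1-p)(u_x-h)^++p(h-u_x)^+]$. This is at least $p_0$ times the average of $E|u_x-h|$, and hence at least $p_0ES(0;Z)/n$. The portfolio $k_I=k_F=0$ gives an upper bound, so
$$rp_0\,ES(0;Z)/n\le O(k_S,k_T)\le r\,ES(0;Z)/n.\tag{D.2}$$
In particular, $0\le\Gamma\le C$. For given prices, the optimal $k_R$, $k_S$, and $k_T$ are therefore bounded uniformly in $L$.

(i) Proposition 2(i) or (ii) gives $\liminf_L\varphi>0$. Keeping the original portfolio after the subsidy shows that $\Gamma-\Gamma'\ge(\alpha_F-\alpha_F')\varphi$. Since $s$ is increasing, $k_R'\ge k_R^*$. Subtracting the first-order conditions of (D.1) gives
$$\big(\gamma+\Gamma'\sup s''\big)(k_R'-k_R^*)\ge(\Gamma-\Gamma')\,s'(k_R^*).$$
The claim follows because $s''$ is bounded and $s'$ is positive and increasing on $(0,\infty)$.

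(ii) Let $C_1$ be the constant of Proposition 2(iii) for $Z$. We show that every optimal design satisfies $k_S\ge C_1$ and $k_Sk_T\ge C_1$.

*A good design.* Let $\lambda\ge2$ and $R$ be powers of two, and set $k_S=\lambda\sqrt R$ and $k_T=\lambda^6/\sqrt R$. Partition the sites into boxes of $\lambda^2\times\lambda^2$ locations and $R$ periods. For a subset $U$ of a box $\mathcal B$ and a cell $Q\subseteq\mathcal B$, put $\vartheta_Q=|U\cap Q|/R$. Then
$$Z(U\cap Q)-\tfrac12k_S\operatorname{sw}(U\cap Q)\le\vartheta_QZ(Q)+\big(2V_Q+\sqrt R-k_S/2\big)^+.$$
The line edges of $\partial U$ within the box have capacity at least $k_TR(\max\vartheta_Q-\min\vartheta_Q)$. The box therefore contributes to $S(0;Z)$ at most
$$|Z(\mathcal B)|+\Big(\sum_Q|Z(Q)|-k_TR\Big)^++\sum_Q\big(2V_Q+\sqrt R-k_S/2\big)^+.$$
Use $(y-t)^+\le y^2/t$ in the second term, and use $(y-t)^+\le y^3/t^2$ with Lemma 3 in the third. Each of the three terms has expectation at most $C\lambda^2\sqrt R$, while the box has $\lambda^4R$ sites. By (D.2),
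$$\Gamma\le\alpha_S\lambda\sqrt R+(\alpha_T\lambda^6+C\lambda^{-2})/\sqrt R.$$
Suppose that $\alpha_T\le\lambda^{-8}$ and $\alpha_S\le\lambda^{-3}$. Choosing $R$ within a factor of two of $(\alpha_S\lambda^3)^{-1}$ gives $\Gamma\le C\sqrt{\alpha_S/\lambda}$ for large $L$.

*Other designs.* Suppose that $k_S<C_1$ or $k_Sk_T<C_1$. If $k_T\ge1$, the cost is at least $\alpha_T$. If $k_T<1$, then $(1+k_S)k_T\le1+C_1$. In that case, take cells of length $R\in[(1+k_S)^2,2(1+k_S)^2]$.

Each cell has $w(\partial Q)\le C\sqrt R$, and $Z(Q)$ is centered normal with variance at least $\sigma^2R$. Using in (3) the union of the cells with $Z(Q)>w(\partial Q)$, we obtain
$$ES(0;Z)\ge\sum_QE\big(Z(Q)-w(\partial Q)\big)^+\ge cn/\sqrt R.$$
By (D.2), the cost is at least $\alpha_Sk_S+c/(1+k_S)\ge2\sqrt{c\alpha_S}-\alpha_S$.

*Comparison.* Fix $\lambda$ large and set $\bar\alpha=\lambda^{-8}$. For $\alpha_T\le\bar\alpha$ and sufficiently small $\alpha_S$, both lower bounds exceed $C\sqrt{\alpha_S/\lambda}$. Proposition 2(iii) therefore applies at every optimum, under both cost pairs, and $\varphi,\varphi'=O(n^{-1/2})$.

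Let $\Gamma_0$ be the minimal cost without the flexible source, which is the same for both pairs. Replacing flexible by inflexible capacity shows that $\Gamma_0-b\varphi\le\Gamma\le\Gamma_0$, and likewise for $\Gamma'$. Hence $|\Gamma-\Gamma'|=O(n^{-1/2})$. Finally, (D.1) is strongly convex and $0\le s'\le\sigma_\Theta$, so $\gamma|k_R'-k_R^*|\le\sigma_\Theta|\Gamma-\Gamma'|$. □

**Proof of Proposition 4.** Let $\beta=\frac12\min\{\alpha_F,\alpha_F+c_F-b\}>0$. Assumption 2 still holds when $\alpha_F$ is lowered by $\beta$, so Proposition 2(iii) applies at the lower price.

Let $O_0$ be the value of (2) with $k_F=0$. Replacing flexible by inflexible capacity shows that the optimal cost at the lower price is at least $O_0-C/\sqrt n$. At the original price, every portfolio therefore costs at least $O_0-C/\sqrt n+\beta k_F$. This holds in our model and hence in the other one. The optimal cost in the other model is at most $O_0+\delta$, so $\beta k_F\le\delta+C/\sqrt n$. □
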